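# The critical exponent for full-NT steps from a wide neighborhood in semidefinite optimization

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider the search directions for semidefinite optimization (SDO) obtained from the technique of Darvay and Takács with $\psi(t)=t^p$, for a fixed $p\ge2$. We determine, up to a constant factor, how large $p$ must be for full Nesterov-Todd (NT) steps to work from the wide neighborhood $X\bullet Z\le\kappa n\lambda_{\min}(XZ)$. If $n\ge8$ and $p\ge8\sqrt{\kappa n\log n}$, an explicit choice of the barrier parameter keeps every full step strictly feasible and reaches accuracy $\epsilon$ within $\lceil(p+1)\log(X^0\bullet Z^0/\epsilon)\rceil$ iterations. No choice improves the factor $p+1$ beyond $p-1$. Conversely, if $n$ is sufficiently large, $\kappa\ge1+n^{-1/50}$ and $p\le\frac1{40}\sqrt{\kappa n\log n}$, there are a problem and a starting point in this neighborhood for which every sequence of admissible barrier parameters loses strict feasibility before the duality gap is halved.

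**Mathematics Subject Classification.** 90C51, 90C22.

**Keywords.** Semidefinite optimization, full Nesterov-Todd step, algebraic equivalent transformation, wide neighborhood, cup game.

## 1. Introduction

Full-step interior point methods (IPMs) solve one Newton system per iteration and use no line search. They were developed for linear optimization (LO) by Roos *et al.* [15] and for SDO by de Klerk [5]. Their analysis usually requires a starting point very close to the central path.

Darvay [3] obtained new search directions by an algebraic equivalent transformation of the centering equation. Darvay and Takács [4] later applied Newton's method to $\psi(xz/\mu)=\psi(\sqrt{xz/\mu})$ with $\psi(t)=t^2$. Kheirfam and Nasrollahi [10] treated $\psi(t)=t^p$, $p\ge2$, and Guerra [7] extended this class to SDO. The algorithm of [7] starts within proximity about $1/(2p^2)$ of the central path and needs $O(p^4\sqrt n\log(n/\epsilon))$ iterations. The unified analysis of Illés *et al.* [8] is also confined to a narrow neighborhood.

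Both the bound and the experiments in [7] get worse as $p$ grows, so it is natural to ask whether a large exponent is good for anything. We show that it can replace the proximity condition, and we find the exponent at which this happens.

Let $p^*(n,\kappa)$ be the infimum of the exponents $p\ge2$ with the following property: for every problem of order $n$ and every strictly feasible point with $X\bullet Z\le\kappa n\lambda_{\min}(XZ)$, some sequence of barrier parameters, in the domain of the direction, makes all full NT-steps strictly feasible. For all sufficiently large $n$ and all $\kappa\ge1+n^{-1/50}$, we prove

$$\tfrac1{40}\sqrt{\kappa n\log n}\ \le\ p^*(n,\kappa)\ \le\ 8\sqrt{\kappa n\log n}. \tag{1}$$

The upper bound holds for all $n\ge8$ and $\kappa\ge1$. For exponents above it, our algorithm replaces the factor $p^4\sqrt n$ of [7] by $p+1$, which is optimal up to an additive 2. The lower bound holds even if the barrier parameters are chosen with complete knowledge of the problem.

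The logarithm in (1) comes from the cup game of Dietz and Sleator [6]; see also [11]. In that game one player distributes a unit of water among $n$ cups, the other empties one cup, and the optimal maximum load is $\Theta(\log n)$. Here the game is played upside down. The second-order error of a full step lowers some eigenvalues of $XZ$, and the pole of the direction raises the smallest ones. Our upper bound uses a soft-minimum potential, a device used for a related game by Lee and Sidford [12]. Our lower bound uses the known strategy of repeatedly halving the set of cups. The main work is to build one fixed SDO problem that plays this strategy against all barrier parameters.

Other methods can also start far from the central path. Target-following [9] replaces the barrier parameter by a vector of targets. For fixed $\kappa$, the directions of Ai and Zhang [1] and of Li and Terlaky [13] give $O(\sqrt n\log(1/\epsilon))$ iterations with suitable step sizes, and we do not improve that bound. Our results show that undamped steps in the present class cost an extra factor of order exactly $\sqrt{\log n}$.

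Sections 2 and 3 recall the problem and the directions. The algorithm is stated in Section 4 and analyzed in Section 5. Section 6 proves the lower bound, Section 7 compares iteration counts, and Section 8 concludes.

We write $\mathbb S^n$ for the real symmetric matrices of order $n$, $A\bullet B=\operatorname{Tr}(AB)$, and $\|\cdot\|_F$ for the Frobenius norm. Eigenvalues are listed in increasing order, $(t)_+=\max\{t,0\}$, and $\log$ is the natural logarithm.

## 2. The central path and its wide neighborhood

We consider the pair

$$(\mathcal P)\quad\min\{C\bullet X:\ A_i\bullet X=b_i,\ i=1,\dots,m,\ X\succeq0\},$$

$$(\mathcal D)\quad\max\Big\{b^\top y:\ \sum_{i=1}^m y_iA_i+Z=C,\ Z\succeq0\Big\},$$

where $C,A_i\in\mathbb S^n$ and the $A_i$ are linearly independent. A feasible point $(X,y,Z)$ is *strictly feasible* if $X,Z\succ0$. We denote the eigenvalues of $XZ$ by $\lambda_1\le\dots\le\lambda_n$, so the duality gap is $S=X\bullet Z=\sum_i\lambda_i$. The central path consists of the strictly feasible points with $\lambda_1=\lambda_n$. For $\kappa\ge1$, its wide neighborhood is

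$$\mathcal N(\kappa)=\{(X,y,Z)\text{ strictly feasible}:\ S\le\kappa n\lambda_1\}.$$

Every strictly feasible point belongs to some $\mathcal N(\kappa)$.

## 3. The class of search directions

Let $P\succ0$ be the unique solution of $PZP=X$. For $\mu>0$, put

$$D=P^{1/2},\qquad V=\frac{D^{-1}XD^{-1}}{\sqrt\mu}=\frac{DZD}{\sqrt\mu}.$$

Then $\mu V^2$ is similar to $XZ$. The direction of [7] with exponent $p\ge2$ is the unique solution of

$$A_i\bullet\Delta X=0\ \ (1\le i\le m),\qquad\sum_i\Delta y_iA_i+\Delta Z=0,\qquad\Delta X+P\Delta ZP=\sqrt\mu\,DP_VD, \tag{2}$$

where

$$P_V=\frac2p(V-V^{p+1})(2V^p-I)^{-1}.$$

Its domain is $\lambda_{\min}(V)>2^{-1/p}$. Accordingly, we call $\mu$ *admissible* if $0<\mu<2^{2/p}\lambda_1$. The scaled directions $D_X=D^{-1}\Delta XD^{-1}/\sqrt\mu$ and $D_Z=D\Delta ZD/\sqrt\mu$ satisfy

$$D_X+D_Z=P_V,\qquad D_X\bullet D_Z=0. \tag{3}$$

The full NT-step leads to $(X_+,y_+,Z_+)=(X+\Delta X,y+\Delta y,Z+\Delta Z)$. A *run of length $T$* is a sequence of $T+1$ strictly feasible points, each obtained from its predecessor by a full NT-step with some admissible $\mu$. The exponent $p$ is fixed during a run.

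For admissible $\mu$ and $\lambda\ge\lambda_1$, define

$$w(\lambda)=\frac1{2(\lambda/\mu)^{p/2}-1}>0,\qquad r(\lambda)=\frac{w(\lambda)-1}p>-\frac1p .$$

Then $P_V=V\,r(\mu V^2)$. Thus the direction is the primal-dual affine scaling direction [14] with step $1/p$, plus a correction governed by $w$. The first lemma shows that this correction is concentrated at the bottom of the spectrum.

**Lemma 3.1.** *Let $\mu$ be admissible and $\lambda>\lambda'\ge\lambda_1$. Then*

$$w(\lambda)\le(\lambda'/\lambda)^{p/2}w(\lambda')\qquad\text{and}\qquad w(\lambda)<\frac{2\lambda'}{p(\lambda-\lambda')}.$$

*In particular, $r(\lambda)<0$ if $\lambda'\le2$ and $\lambda-\lambda'\ge4/p$.*

*Proof.* The first inequality holds because $t/(2t-1)$ decreases for $t>1/2$. For the second, admissibility gives $2(\lambda'/\mu)^{p/2}>1$. Hence, by Bernoulli's inequality, $1/w(\lambda)>(\lambda/\lambda')^{p/2}-1\ge\frac p2(\lambda/\lambda'-1)$. □

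The next lemma gives the new duality gap.

**Lemma 3.2.** *After a full NT-step with admissible $\mu$,*

$$S_+=\sum_i\lambda_i(1+r(\lambda_i))=\Big(1-\frac1p\Big)S+\frac1p\sum_i\lambda_iw(\lambda_i). \tag{4}$$

*Consequently, every run that reduces the gap from $S^0$ to at most $\epsilon<S^0$ has length greater than $(p-1)\log(S^0/\epsilon)$.*

*Proof.* By (3), $S_+=\mu(V+D_X)\bullet(V+D_Z)=\mu\operatorname{Tr}(V^2+VP_V)$, which is (4). So $S_+>(1-1/p)S$, and $-\log(1-1/p)\le1/(p-1)$. □

## 4. The algorithm

As $\mu$ increases through the admissible interval, $\sum_i\lambda_iw(\lambda_i)$ increases continuously and strictly from $0$ to $\infty$. Therefore the scalar equation

$$\sum_{i=1}^n\frac{\lambda_i}{2(\lambda_i/\mu)^{p/2}-1}=\frac{S}{p+1} \tag{5}$$

has exactly one admissible solution. By (4), it is the value of $\mu$ for which $S_+=\frac p{p+1}S$. The eigenvalues needed in (5) are a by-product of computing $P$.

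> **Algorithm 4.**
>
> **Input:** an accuracy $\epsilon>0$; a point $(X^0,y^0,Z^0)\in\mathcal N(\kappa)$; an exponent $p\ge8\sqrt{\kappa n\log n}$.
>
> Set $(X,y,Z):=(X^0,y^0,Z^0)$.
>
> **While** $X\bullet Z>\epsilon$ **do**
> 1. find the admissible solution $\mu$ of (5);
> 2. solve (2);
> 3. set $(X,y,Z):=(X+\Delta X,y+\Delta y,Z+\Delta Z)$.

## 5. Analysis of the algorithm

We use the inequality of Bhatia and Kittaneh [2]: the singular values of square matrices satisfy $2\sigma_j(F^\top G)\le\sigma_j(FF^\top+GG^\top)$. With $F=A^{1/2}$ and $G=B^{1/2}$, it gives

$$\lambda_j(AB)\le\lambda_j\Big(\frac{A+B}2\Big)^2\qquad(A,B\succ0,\ 1\le j\le n). \tag{6}$$

This reduces a full NT-step to a statement about real numbers.

**Lemma 5.1.** *Let $\mu$ be admissible, and put*

$$\tilde\lambda_i=\lambda_i\Big(1+\frac{r(\lambda_i)}2\Big)^2,\qquad E=\frac14\sum_i\lambda_ir(\lambda_i)^2.$$

*If $E<\min_i\tilde\lambda_i$, then the full NT-step is strictly feasible. Moreover, the eigenvalues of $X_+Z_+$ are, in some order, $\tilde\lambda_i-E_i$, where $E_i\ge0$ and $\sum_iE_i=E$.*

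*Proof.* Let $H=V+P_V/2$ and $Q=(D_X-D_Z)/2$. The eigenvalues of $H$ are $(\tilde\lambda_i/\mu)^{1/2}$. By (3), $\|Q\|_F^2=\|P_V\|_F^2/4=E/\mu$. Hence $V+D_X=H+Q$ and $V+D_Z=H-Q$ are positive definite, and so are $X_+$ and $Z_+$.

The matrix $X_+Z_+$ is similar to $\mu(H+Q)(H-Q)$. By (6), its $j$-th smallest eigenvalue is at most the $j$-th smallest of the $\tilde\lambda_i$. By (4), the differences add up to $\sum_i\tilde\lambda_i-S_+=E$. □

Let $q=\log n$. We measure centrality by the ratio $R$ of the arithmetic mean of the eigenvalues to a power mean:

$$M=\Big(\frac1n\sum_i\lambda_i^{-q}\Big)^{-1/q},\qquad R=\frac S{nM}.$$

Since $n^{1/q}=e$, we have

$$\lambda_1\le M\le e\lambda_1. \tag{7}$$

The following lemma shows that Algorithm 4 keeps $R$ bounded.

**Lemma 5.2.** *Let $n\ge8$, $\kappa\ge1$ and $p\ge8\sqrt{\kappa n\log n}$. At a strictly feasible point with $R\le4\kappa$, let $\mu$ be the admissible solution of (5). Then the full NT-step is strictly feasible, and $R_+\le\max\{R,4\}$.*

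*Proof.* Dividing all eigenvalues and $\mu$ by $\lambda_1$, we may assume $\lambda_1=1$. Note that $q\ge2$ and $p\ge32$. Put

$$\alpha=\frac1{2p-1},\qquad\omega=\Big(1-\frac1{2p}\Big)^2,\qquad\beta_i=\alpha w(\lambda_i),\qquad a=\alpha^2S.$$

We have $2p-1\ge\frac{63}{32}p$, so $\alpha^{-2}\ge248\kappa nq$. By (7), $S\le4e\kappa n$. Hence

$$qa\le\frac1{22},\qquad a\le\frac1{44}. \tag{8}$$

Equation (5) reads

$$\sum_i\lambda_i\beta_i=ca,\qquad c=\frac{2p-1}{p+1}\in[1.9,\,2]. \tag{9}$$

In particular, $\beta_i\le2a$ for all $i$.

*Feasibility.* We have $1+r(\lambda_i)/2=\sqrt\omega(1+\beta_i)$ and $r(\lambda_i)/2=\sqrt\omega(\beta_i-\alpha)$. In the notation of Lemma 5.1,

$$\chi_i:=\frac{\tilde\lambda_i}\omega=\lambda_i(1+\beta_i)^2\ge1,\qquad u:=\frac E\omega=\sum_i\lambda_i(\beta_i-\alpha)^2\le a+4a^2\le\frac{12}{11}a<1.$$

So the step is strictly feasible. The new eigenvalues are $\omega(\chi_i-u_i)$, with $u_i\ge0$ and $\sum_iu_i=u$.

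*The effect of the correction.* By (9), the numbers $\pi_i=\lambda_i\beta_i/(ca)$ form a probability vector. Lemma 3.1 gives $\pi_i\lambda_i^{p/2-1}\le\pi_1\le1$, so $\sum_i\pi_i\lambda_i^{p/2-1}\le n$. By Jensen's inequality,

$$\sum_i\pi_i\lambda_i^{-q-1}\ge n^{-(q+1)/(p/2-1)}=\exp\Big(-\frac{q(q+1)}{p/2-1}\Big)\ge0.65.$$

For the last inequality we used $p/2-1\ge\frac{15}{32}p\ge\frac{15}4\sqrt q\,e^{q/2}$ and $\sqrt q\,(q+1)e^{-q/2}\le1.6$. The latter function is largest at $q=1+\sqrt2$.

Bernoulli's inequality and (8) give

$$1-(1+\beta_i)^{-2q}\ge\frac{2q\beta_i}{1+2q\beta_i}\ge\frac{22}{13}q\beta_i.$$

Therefore

$$\sum_i(\lambda_i^{-q}-\chi_i^{-q})\ge\frac{22}{13}\,q\,ca\sum_i\pi_i\lambda_i^{-q-1}\ge2qa. \tag{10}$$

*The effect of the second-order error.* The function $t^{-q}$ is convex, $\chi_i\ge1$, and $qu<1/20$. Hence

$$\sum_i\big((\chi_i-u_i)^{-q}-\chi_i^{-q}\big)\le\sum_i\big((1-u_i)^{-q}-1\big)\le\frac{qu}{1-qu}\le1.2\,qa. \tag{11}$$

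*The new ratio.* Since $\sum_i\lambda_i^{-q}\le n$, (10) and (11) yield

$$\sum_i(\chi_i-u_i)^{-q}\le\Big(1-\frac{0.8\,qa}n\Big)\sum_i\lambda_i^{-q}.$$

It follows that $M_+\ge\omega(1+0.8a/n)M$. On the other hand, by (9) and $M\ge1$,

$$\frac{S_+}\omega=\sum_i\lambda_i\big((1+\beta_i)^2-(\beta_i-\alpha)^2\big)=S-a+2(1+\alpha)ca\le S+3.2\,aM.$$

Thus

$$R_+\le\frac{R+3.2a/n}{1+0.8a/n},$$

and the right-hand side is a convex combination of $R$ and $4$. □

We obtain the first main result.

**Theorem 5.3.** *Let $n\ge8$, $\kappa\ge1$ and $p\ge8\sqrt{\kappa n\log n}$. From any point of $\mathcal N(\kappa)$, all iterates of Algorithm 4 are strictly feasible, lie in $\mathcal N(11\kappa)$, and satisfy*

$$X^k\bullet Z^k=\Big(\frac p{p+1}\Big)^kX^0\bullet Z^0 .$$

*For $\epsilon<X^0\bullet Z^0$, the algorithm stops after at most $\lceil(p+1)\log(X^0\bullet Z^0/\epsilon)\rceil$ iterations.*

*Proof.* By (7), $R\le\kappa$ at the starting point. By Lemma 5.2 and induction, all iterates are strictly feasible and have $R\le4\kappa$. Then (7) gives $S\le4e\kappa n\lambda_1<11\kappa n\lambda_1$. The remaining statements follow from (4) and (5). □

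**Remark 5.4.** Equation (5) need not be solved exactly. The proof of Lemma 5.2 uses only that the number $c$ in (9) lies in $[1.9,2]$. For any such $\mu$, (4) gives $S_+\le(1-\frac1{p+2})S$.

## 6. Necessity of the bound on the exponent

We now construct problems on which every run is short.

### 6.1. Problems with blocks of order two

For $U\in\mathbb S^2$, let $U^\#$ be its adjugate. For $U,W\in\mathbb S^2$ we have

$$WU^\#+UW^\#=(W^\#\bullet U)I,\qquad\det(W+U)=\det W+W^\#\bullet U+\det U. \tag{12}$$

For block diagonal matrices with blocks of order two, $\#$ is applied to each block.

Let $\mathcal L$ be a linear space of such matrices satisfying

$$\sum_B\det U_B=0\qquad\text{for all }U\in\mathcal L, \tag{13}$$

where $B$ ranges over the blocks. By polarization, $U^\#\in\mathcal L^\perp$ for all $U\in\mathcal L$. Given a block diagonal $X^0\succ0$, let the $A_i$ be a basis of $\mathcal L^\perp$, and put

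$$b_i=A_i\bullet X^0,\qquad C=Z^0=(X^0)^\#,\qquad y^0=0.$$

This defines an SDO problem with a strictly feasible starting point. When $Z=X^\#$, the eigenvalues of $XZ$ are the numbers $d_B=\det X_B$, each taken twice. We call $d_B$ the *level* of the block $B$.

The next lemma identifies the search direction for these problems.

**Lemma 6.1.** *Let $X\in X^0+\mathcal L$ be positive definite, let $Z=X^\#$, and let $\mu$ be admissible. Suppose that $U\in\mathcal L$ satisfies*

$$X_B^\#\bullet U_B=r(d_B)\,d_B\qquad\text{for all }B. \tag{14}$$

*Then $\Delta X=U$ and $\Delta Z=U^\#$. Hence $Z_+=X_+^\#$, and the new levels are $d_B(1+r(d_B))+\det U_B$.*

*Proof.* The first two equations of (2) hold, for a suitable $\Delta y$, because $U\in\mathcal L$ and $U^\#\in\mathcal L^\perp$. The blocks of $P$ and $V$ are $X_B/\sqrt{d_B}$ and $\sqrt{d_B/\mu}\,I$. So the third equation becomes

$$U_B+X_BU_B^\#X_B/d_B=r(d_B)X_B .$$

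This follows from (14) after multiplying the first identity of (12), with $W=X_B$, on the right by $X_B/d_B$. The solution of (2) is unique, and the second identity of (12) gives the new levels. □

We describe $X^0+\mathcal L$ by listing its blocks as affine functions of some variables. A *cup with signal $\xi$* is a block

$$\begin{pmatrix}1&\xi\\ \xi&\upsilon\end{pmatrix},$$

where $\xi$ is an affine function of other variables and $\upsilon$ is a free variable that occurs nowhere else. Its initial level can be chosen freely, and its equation in (14) determines $\Delta\upsilon$. Its level evolves by

$$d_+=d(1+r(d))-(\Delta\xi)^2. \tag{15}$$

To reach order exactly $n$, we append blocks of order one in which the entry of $X$ is free and starts at $1$, while the entry of $Z$ is fixed at $1$. Every run of the enlarged problem restricts to a run of the original problem, so we ignore these blocks.

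### 6.2. Small exponents

For small $p$, even the first step can be impossible.

**Lemma 6.2.** *Let $2\le p\le\sqrt n/14$ and $\kappa\ge1+54/\sqrt n$. There are a problem of order $n$ and a strictly feasible point, with all $\lambda_i\in[1,\kappa]$, at which no admissible $\mu$ gives a strictly feasible full NT-step.*

*Proof.* Here $n\ge784$, so $\nu=\lfloor n/4\rfloor-1\ge n/5$. For each $\lambda\in\{1,\kappa\}$, take $\nu$ copies of the block $\zeta_\lambda I$, with initial value $\zeta_\lambda=\sqrt\lambda$. Add one cup with signal $\sqrt\nu\,\zeta_\lambda$ and initial level $\lambda$. Then (13) holds, and (14) gives $\Delta\zeta_\lambda=r(\lambda)\sqrt\lambda/2$.

By (15), the new level of the cup is $\lambda(1+r(\lambda)-\nu r(\lambda)^2/4)$. It is positive only if $|r(\lambda)|<3/\sqrt\nu$. A strictly feasible step therefore requires

$$|w(\lambda)-1|<\sigma:=3p/\sqrt\nu<1/2$$

for both values of $\lambda$. Then

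$$1+\frac p2(\kappa-1)\le\kappa^{p/2}=\frac{1+1/w(\kappa)}{1+1/w(1)}<\frac{1+\sigma}{1-\sigma}\le1+4\sigma.$$

This gives $\kappa-1<24/\sqrt\nu<54/\sqrt n$, a contradiction. □

### 6.3. Exponents up to the critical order

In this subsection we assume

$$\kappa\ge1+n^{-1/50},\qquad\frac{\sqrt n}{14}\le p\le\frac1{40}\sqrt{\kappa n\log n},$$

and that $n$ exceeds a sufficiently large absolute constant. Put

$$L=\Big\lceil\frac{\log_2n}{50}\Big\rceil,\qquad g=2^L,\qquad N=g^9,\qquad\nu=g^{11},\qquad s=\frac2{\sqrt L},\qquad\rho=\frac1{8gL}.$$

Then $\kappa\ge1+1/g$, $p\ge g^{20}$, $N\le n^{1/5}$ and $s\le1$. For $1\le l\le L$, let

$$N_l=N/2^l,\qquad t_l=N_1+\dots+N_l.$$

Also put $t_0=0$ and $T=t_L<N$.

Take disjoint index sets $G_0,\dots,G_{L+1}$, called *groups*, with $|G_0|=N$, $|G_l|=N_l$ for $1\le l\le L$, and $|G_{L+1}|=N_L$. For $1\le l\le L$, define the vector $h_l$ by

$$h_{lj}=\frac1{\sqrt{2N_l}}\cdot\begin{cases}0,&j\in G_0\cup\dots\cup G_{l-1},\\1,&j\in G_l,\\-1,&j\in G_{l+1}\cup\dots\cup G_{L+1}.\end{cases}$$

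The groups after $G_l$ contain $N_l$ indices in total, so $h_1,\dots,h_L$ are orthonormal.

The variables $z_0,\dots,z_L$ and $x=(x_1,\dots,x_L)$ are linked by

$$z_l-x_l=z_{l-1}-sN_l\qquad(1\le l\le L). \tag{16}$$

The problem has four kinds of blocks.

1. *The clock.* There are $\nu_0=\lceil0.4n\rceil$ copies of $\sqrt\kappa\,\zeta I$, where $\zeta=1-z_0/(2ps)$. Initially $z_0=0$.
2. *The switches.* For each $l$ there are $\nu$ copies of $\sqrt{2/\nu}\operatorname{diag}(x_l,z_l)$. The initial values $x_l,z_l>0$ are determined successively by (16) and by requiring the level $2x_lz_l/\nu$ to be $1+1/g$.
3. *The grouped cups.* For each index $j$ there is a cup with signal $\xi_j=\sum_lh_{lj}x_l$. The cups of $G_l$ have initial levels $1+2\rho l+\rho i/N$, for $0\le i<|G_l|$. These are all below $1+1/(2g)$.
4. *Two balancing cups.* They have initial level $1$ and signals $z_L$ and $\gamma z_0$, where $1+\gamma^2=\nu_0\kappa/(4p^2s^2)$.

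The number $\gamma$ is real, because $4p^2s^2=16p^2/L\le\frac12(\log2)\kappa n<\nu_0\kappa$. The total order is less than $n$, and all initial levels lie in $[1,\kappa]$.

By (16), all increments satisfy $(\Delta z_{l-1})^2+2\Delta x_l\Delta z_l=(\Delta x_l)^2+(\Delta z_l)^2$. Summing over $l$ gives

$$(\Delta z_0)^2+2\sum_l\Delta x_l\Delta z_l=\|\Delta x\|^2+(\Delta z_L)^2. \tag{17}$$

Since $\sum_j(\Delta\xi_j)^2=\|\Delta x\|^2$, this is exactly (13).

Equations (14) can be solved in succession. The clock determines $\Delta z_0$. Switch $l$ and (16) then determine $\Delta x_l$ and $\Delta z_l$, since $x_l+z_l>0$. Finally, each cup determines its own free entry. Thus Lemma 6.1 applies throughout every run.

The idea is that $z_0$ advances by about $s$ per step, whatever $\mu$ is. Between times $t_{l-1}$ and $t_l$, the switches pass this motion to $x_l$, which lowers the groups $G_l,\dots,G_{L+1}$ at the same rate. The pole can rescue cups of $G_l$ one at a time, but meanwhile it cannot reach the later groups.

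*Suppose that a run of length $T$ exists.* Superscripts denote time, and step $k$ leads from time $k$ to time $k+1$. Write $l(k)=l$ if $t_{l-1}\le k<t_l$. A grouped cup $j$ is *raised* at step $k$ if $r(d_j^k)>0$. It is *fresh* at time $t$ if it has not been raised at any step $k<t$. By (15), the level of a fresh cup has never increased, and

$$0\le d_j^0-\sum_{k<t}(\Delta\xi_j^k)^2-d_j^t\le\frac{2N}p. \tag{18}$$

The first lemma limits the number of cups that can be rescued.

**Lemma 6.3.** *At each step, at most one fresh cup of each group is raised. Moreover, at each step $k<T$, every block of level $d\ge1+3/(4g)$ has $w(d)\le16g/p<1$.*

*Proof.* Cups of the same group have the same signal. By (18), the levels of two fresh cups of one group differ by at least $\rho/N-2N/p\ge4/p$. By Lemma 3.1, the higher one is not raised.

Since $|G_0|=N>T$, a fresh cup of $G_0$ exists at every time. Its level is below $1+1/(2g)$, and Lemma 3.1 gives the second statement. □

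Next we show that the motion of $x$ is essentially independent of the barrier parameters. Let $\mathbf e_l$ be the unit vectors of $\mathbb R^L$.

**Lemma 6.4.** *We have*

$$\sum_{k<T}\|\Delta x^k+s\,\mathbf e_{l(k)}\|^2\le5L^2\sqrt\nu .$$

*Proof.* For the clock, (14) gives $\zeta_+=\zeta(1+r/2)$ and $\Delta z_0=s\zeta(1-w)$, with $r$ and $w$ evaluated at its level $\kappa\zeta^2$. Since $r>-1/p$, we always have $\zeta\ge1-N/(2p)$. So the level of the clock is at least $(1+1/g)(1-N/p)\ge1+3/(4g)$.

Lemma 6.3 now gives $w\le16g/p$. Hence $\zeta\le1$, and

$$0\le\Delta z_0^k\le s,\qquad|z_0^t-st|\le N(N+16g)/p\le1. \tag{19}$$

We claim that all switch levels stay within $1/(4g)$ of $1+1/g$. Suppose this holds up to time $k$. Then $x_lz_l\le\nu$, and each switch has $|r|\le1/p$ by Lemma 6.3. Its equation in (14) is $z_l\Delta x_l+x_l\Delta z_l=rx_lz_l$. Since $4(z_l\Delta x_l)(x_l\Delta z_l)\le(rx_lz_l)^2$, we get

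$$\Delta x_l\Delta z_l\le\frac{\nu}{4p^2}\le\frac1{2LN}.$$

Together with (17) and (19), this implies

$$\|\Delta x^k\|^2\le s^2+\frac1N,\qquad|\Delta x_l\Delta z_l|\le1. \tag{20}$$

So a switch level changes by at most $2/p+2/\nu\le4/\nu$ in one step. As $4N/\nu=4/g^2\le1/(4g)$, the claim follows by induction, and (20) holds for all $k<T$.

At all times, therefore, $0<\min\{x_l,z_l\}\le\sqrt\nu$. By (16),

$$z_l=(z_{l-1}-sN_l)_++\min\{x_l,z_l\},\qquad x_l=(sN_l-z_{l-1})_++\min\{x_l,z_l\}.$$

Starting from (19), induction on $l$ gives $|z_l^t-s(t-t_l)_+|\le(l+1)\sqrt\nu$. Consequently,

$$|x_l^t-s(t_l-t)|\le(l+1)\sqrt\nu\qquad\text{for }t_{l-1}\le t\le t_l.$$

Using this at $t=t_{l-1}$ and $t=t_l$, we obtain

$$\sum_{k<T}\Delta x^k_{l(k)}=\sum_{l=1}^L\big(x_l^{t_l}-x_l^{t_{l-1}}\big)\le-sT+2L(L+1)\sqrt\nu .$$

Expanding the squares and using (20), the sum in the statement is at most

$$T(s^2+1/N)+Ts^2+2s\big(-sT+2L(L+1)\sqrt\nu\big)\le5L^2\sqrt\nu .\qquad\square$$

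It follows that the fresh cups fall together. Define

$$F(t)=\sum_{k<t}\frac{s^2}{2N_{l(k)}},\qquad\text{so that}\qquad F(T)=\frac{Ls^2}2=2.$$

**Lemma 6.5.** *Let $1\le l\le L$ and $t\le t_l$. If $j\in G_l\cup\dots\cup G_{L+1}$ is fresh at time $t$, then*

$$|d_j^t-d_j^0+F(t)|\le\rho/4.$$

*Proof.* We have $\sum_{i=1}^Lh_{ij}^2\le1/N_L=g^{-8}$. By the Cauchy-Schwarz inequality and Lemma 6.4,

$$\sum_{k<t}\big(\Delta\xi_j^k+s\,h_{l(k),j}\big)^2\le5L^2g^{-5/2}.$$

For $k<t$ we have $l(k)\le l$, so $\sum_{k<t}(s\,h_{l(k),j})^2=F(t)\le2$. The triangle inequality in $\mathbb R^t$ gives

$$\Big|\sum_{k<t}(\Delta\xi_j^k)^2-F(t)\Big|\le7Lg^{-5/4}.$$

Since $g=2^L$, we have $7Lg^{-5/4}+2N/p\le\rho/4$ for large $n$. The result follows from (18). □

We can now prove the second main result.

**Theorem 6.6.** *There is an absolute constant $n_0$ with the following property. Let $n\ge n_0$, $\kappa\ge1+n^{-1/50}$ and $2\le p\le\frac1{40}\sqrt{\kappa n\log n}$. Then there are an SDO problem of order $n$ and a strictly feasible point with*

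$$\lambda_{\max}(X^0Z^0)\le\kappa\,\lambda_{\min}(X^0Z^0)$$

*from which every run has length less than $n^{1/5}$. No run from this point halves the duality gap.*

*Proof.* For $p\le\sqrt n/14$, use Lemma 6.2. Otherwise, take the problem constructed above and suppose that a run of length $T$ exists. We show by induction on $l=1,\dots,L+1$ that all cups of $G_l,\dots,G_{L+1}$ are fresh at time $t_{l-1}$. This is trivial for $l=1$.

Assume it for some $l\le L$, and let $t_{l-1}\le k<t_l$. By Lemma 6.3, at most $k-t_{l-1}<N_l$ cups of $G_l$ have been raised before step $k$. So one of them is still fresh.

The initial level of this cup is at least $\rho$ below that of every cup in a later group. By Lemma 6.5, its level at time $k$ is at least $\rho/2\ge4/p$ below that of every fresh cup in a later group. By Lemma 3.1, none of those cups is raised at step $k$. They are therefore all fresh at time $t_l$, which completes the induction.

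Thus each cup $j\in G_{L+1}$ is fresh at time $T$. Lemma 6.5 gives

$$d_j^T\le1+\frac1{2g}-2+\frac\rho4<0,$$

contradicting $X^T\succ0$. Hence every run has length less than $T<n^{1/5}$. By (4), the gap stays above $(1-n^{1/5}/p)S^0>S^0/2$. □

The starting point in Theorem 6.6 belongs to $\mathcal N(\kappa)$. Combining this theorem with Theorem 5.3 and Lemma 3.2 gives the following.

**Corollary 6.7.** *Let $n\ge n_0$ and $\kappa\ge1+n^{-1/50}$. Then (1) holds. Consider methods that use a fixed exponent $p\ge2$, admissible barrier parameters and strictly feasible full NT-steps, and that converge from every point of $\mathcal N(\kappa)$ on every problem of order $n$. For $\epsilon\le S^0/2$, the best iteration bound among these methods is*

$$\Theta\Big(\sqrt{\kappa n\log n}\,\log\frac{S^0}{\epsilon}\Big).$$

*It is attained by Algorithm 4 with $p=\lceil8\sqrt{\kappa n\log n}\,\rceil$.*

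## 7. Numerical comparison

By Theorem 5.3, the iteration count of Algorithm 4 is known exactly. Table 1 evaluates it for $\epsilon=10^{-5}$ and $X^0Z^0=I$, as in Problem 6.2 of [7], with $p=\lceil8\sqrt{n\log n}\,\rceil$. The lower bound is the one implied by $S_+>(1-1/p)S$. The last two columns give the leading term $2p^4\sqrt n\log(n/\epsilon)$ of the bound in [7]. All entries are computed from formulas; no experiments were run.

**Table 1.** Iteration counts and bounds.

| $n$ | $p$ | Algorithm 4 | Lower bound, same $p$ | Bound of [7], same $p$ | Bound of [7], $p=2$ |
|---|---|---|---|---|---|
| 10 | 39 | 546 | 532 | $2.0\cdot10^8$ | $1.4\cdot10^3$ |
| 100 | 172 | 2781 | 2765 | $2.8\cdot10^{11}$ | $5.2\cdot10^3$ |
| 400 | 392 | 6871 | 6853 | $1.7\cdot10^{13}$ | $1.1\cdot10^4$ |

The damped implementation in [7] needs far fewer iterations for small $p$, but it is not covered by the analysis there or here.

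## 8. Conclusion

For the directions generated by $\psi(t)=t^p$, a large exponent allows full NT-steps without any proximity condition. For large $n$ and $\kappa\ge1+n^{-1/50}$, the exponent needed on $\mathcal N(\kappa)$ has order exactly $\sqrt{\kappa n\log n}$. Above $8\sqrt{\kappa n\log n}$, one scalar equation selects barrier parameters whose convergence rate is essentially the best possible for that exponent.

The constants in (1) have not been optimized, and the $n_0$ given by our proof is very large. The lower bound uses blocks of order two and a fixed exponent. Whether it also holds for LO, or when the exponent may change during a run, remains open.
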